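# Accumulation of unbiased errors in the powers of an asymptotically nonexpansive mapping and viscosity approximation in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask whether unbiased errors cancel when a power $T^n$ of an asymptotically nonexpansive mapping on a Hilbert space is computed by $n$ noisy evaluations of $T$. For nonexpansive mappings the root mean square error is $O(\sqrt n)$. We prove that it is $O(n/\log n)$ if $T$ is asymptotically regular at a summable rate, relative to the distance from the fixed point set. This order is attained by a mapping whose square is a nonexpansive retraction. Under asymptotic regularity alone, the error can grow linearly. If the rate is summable, the errors are bounded, the orbit starts at a fixed point and the fixed point set has dimension at most $d$, where $d\ge2$, then the worst growth exponent lies between $1-\frac1{d+1}$ and $1-\frac1{6d+3}$. For $d=2$ it equals $2/3$. For mappings with a summable rate, we deduce the optimal weighted summability condition on the errors in a viscosity algorithm for a fixed point problem and a generalized equilibrium problem.

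**Keywords:** Fixed points, Asymptotically nonexpansive mapping, Asymptotic regularity, Random errors, Generalized equilibrium problem

**Mathematics Subject Classification:** 47H09, 47J25, 62L20, 52A20.

## Introduction

In what follows, $H$ is a separable real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. The fixed point set of a mapping $T:C\to C$ is written $F(T)$. Following Goebel and Kirk [1], $T$ is *asymptotically nonexpansive* if
$$\|T^nx-T^ny\|\le k_n\|x-y\|,\quad\forall x,y\in C,$$
where $1\le k_n\to1$. We put $L=\sup_nk_n$. The mapping is *asymptotically regular* if $T^{n+1}x-T^nx\to0$ for every $x$.

Let $F:C\times C\to\mathbb R$ satisfy the usual conditions (A1)–(A4) of [2, 3]: it vanishes on the diagonal, is monotone, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. Let $A:C\to H$ be $\alpha$-inverse strongly monotone. The generalized equilibrium problem has the solution set
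$$EP(F,A)=\{z\in C:F(z,y)+\langle Az,y-z\rangle\ge0,\ \forall y\in C\}.$$
Let $T_\lambda$ be the resolvent of $F$ [3], and let $f:C\to C$ be a $\rho$-contraction. Building on Takahashi and Takahashi [4], Osward, Kumar and Sangago [5] proposed the scheme
$$z_n=T_{\lambda_n}(x_n-\lambda_nAx_n),\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T^nz_n\tag{1}$$
for finding a point of $F(T)\cap EP(F,A)$ when $T$ is asymptotically nonexpansive and asymptotically regular.

Step $n$ of (1) contains $n$ nested evaluations of $T$, with no averaging between them. If each evaluation is sampled or randomly rounded, what is actually computed is a sequence
$$y_{j+1}=Ty_j+\xi_j,\qquad j=0,1,2,\dots\tag{2}$$
Until the last section we take $C=H$. Write $\|\xi\|_2=(\mathbb E\|\xi\|^2)^{1/2}$. We call (2) a *noisy orbit of level* $\sigma>0$ if $(y_j)$ is square integrable and adapted to a filtration $(\mathcal F_j)$, and
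$$\mathbb E[\xi_j\mid\mathcal F_j]=0,\qquad\|\xi_j\|_2\le\sigma .$$
Two estimates are standard.

**Theorem 1** *Let $T$ be asymptotically nonexpansive and let $(y_j)$ be a noisy orbit of level $\sigma$.*

(a) *We have $\|y_n-T^ny_0\|\le L\sum_{j<n}\|\xi_j\|$.*

(b) *If $T$ is nonexpansive, then $\|y_n-T^ny_0\|_2\le\sigma\sqrt n$.*

Part (a) follows by telescoping the points $T^{n-j}y_j$. Part (b) follows from the orthogonality of $\xi_j$ to $Ty_j-T^{j+1}y_0$.

Iterations with errors for asymptotically nonexpansive mappings, such as those of Cho, Zhou and Guo [6], add the errors in norm, as in (a). So does the stochastic quasi-Fejér analysis of Combettes and Pesquet [7]. Stochastic iterations of nonexpansive mappings have been studied by Bravo and Cominetti [8], Bravo and Contreras [9], Pischke and Powell [10], and Tamizholi, Chandak and Singh [11]. Shehu [12, Lemma 4.1] gives the form of (b) for Halpern's iteration. We know of no earlier result that decides whether unbiased errors cancel inside a power of a nonlinear asymptotically nonexpansive mapping.

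In this paper, motivated by scheme (1), we answer this question. Asymptotic regularity, the hypothesis of [5], guarantees no cancellation (Theorem 4). A summable rate of asymptotic regularity saves a logarithm over (a), and in general no more, even if $T^n$ is nonexpansive for every $n\ge2$ (Theorems 2 and 3). With a summable rate, bounded errors and a fixed starting point, a power of $n$ is saved when $F(T)$ is finite-dimensional (Theorem 5). Theorems 6 and 7 give the consequences for (1).

Our examples turn symmetric noise into directed motion, an effect known in physics as a ratchet [13]. The logarithmic upper bound uses the boundedness of $\arg(1-z)$ on the unit disc, the device behind a classical proof of Hilbert's inequality [14].

## Preliminaries

The letters $K$ and $c$ denote positive constants that may change from line to line. Put $D(x)=\operatorname{dist}(x,F(T))$.

**Definition 1** An asymptotically nonexpansive mapping $T$ with $F(T)\neq\emptyset$ is *summably regular* if there are $\theta_n\ge0$ with $\sum\theta_n<\infty$ and
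$$\|T^{n+1}x-T^nx\|\le\theta_nD(x)\quad\text{for all }x\text{ and all }n\ge1.$$
We then fix an integer $m\ge1$ with $\sum_{n\ge m}\theta_n\le\frac12$.

For such a mapping, $Rx=\lim_nT^nx$ exists. Since $k_n\to1$, the mapping $R$ is a nonexpansive retraction onto $F(T)$. Hence $F(T)$ is closed and convex, and
$$RT=R,\qquad\|x-Rx\|\le2D(x),\qquad D(T^nx)\le LD(x),\qquad D(T^mx)\le\tfrac12D(x).\tag{3}$$
In particular, summable regularity is equivalent to linear convergence of the iterates, that is, to $\|T^nx-Rx\|\le Kq^nD(x)$ for some $q<1$.

**Definition 2** For $0<\varepsilon\le1$, let $\mathcal T_\varepsilon$ be the class of $(1+\varepsilon)$-Lipschitz self-mappings $T$ of a separable Hilbert space such that $T^2$ is nonexpansive and $T^3=T^2$.

Every member of $\mathcal T_\varepsilon$ is summably regular, with $k_n=1$ for $n\ge2$, $L\le2$ and $m=2$.

**Lemma 1** (Kirszbraun–Valentine [15]) *A nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.*

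**Lemma 2** [16, 17]

(a) *Let $Z\subset\mathbb R^d$ be compact and convex, with centroid $z_0$ taken in its affine hull. If $Z$ has width $\omega$ in the unit direction $w$, then $\langle z_0,w\rangle\le\max_{z\in Z}\langle z,w\rangle-\omega/(d+1)$.*

(b) *A compact convex subset of a planar disc of radius $t\ge1$ lies in a nondegenerate convex polygon that has at most $K\sqrt t$ vertices and is within Hausdorff distance $2$ of it. Here $K$ is absolute.*

**Lemma 3** [18] *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-t_n)s_n+t_n\beta_n+\gamma_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $\limsup\beta_n\le0$, $\gamma_n\ge0$ and $\sum\gamma_n<\infty$. Then $s_n\to0$.*

**Lemma 4** [3, 4, 19] *Let $\lambda$ range over a compact subinterval of $(0,2\alpha)$, and put $S_\lambda=T_\lambda(I-\lambda A)$. Then $S_\lambda$ is nonexpansive, $F(S_\lambda)=EP(F,A)$, and there is $\mu>0$, independent of $\lambda$, such that*
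$$\|S_\lambda x-z\|^2\le\|x-z\|^2-\mu\|x-S_\lambda x\|^2,\quad\forall x\in C,\ z\in EP(F,A).$$
*If $x_n\rightharpoonup w$ and $x_n-S_{\lambda_n}x_n\to0$, with $\lambda_n$ in that interval, then $w\in EP(F,A)$.*

## Main results

Let $T:H\to H$ be summably regular and let $(y_j)$ be a noisy orbit. We follow the point to which the orbit would converge if the errors stopped. Put
$$p_j=Ry_j,\qquad a_j=Ty_j-p_j,\qquad b_j=y_j-p_j.$$
Then
$$R(p_j+a_j)=R(p_j+b_j)=p_j,\qquad p_{j+1}=R(p_j+a_j+\xi_j),\qquad\|p_{j+1}-p_j\|\le\|\xi_j\|.\tag{4}$$
For $q\in F(T)$ we have $\|p_j-q\|\le\|p_j+a_j-q\|$, and likewise for $b_j$. Squaring gives
$$\langle a_j,q-p_j\rangle\le\tfrac12\|a_j\|^2,\qquad\langle b_j,q-p_j\rangle\le\tfrac12\|b_j\|^2,\qquad\forall q\in F(T).\tag{5}$$
These inequalities hold pointwise, so $q$ may be a *future* point $p_i$. The next lemma uses the past and the future on all time scales at once.

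**Lemma 5** *Let $p_0,\dots,p_n$ and $a_0,\dots,a_{n-1}$ lie in a real Hilbert space $\mathcal H$, and put $u_j=p_{j+1}-p_j$. Suppose that $\|u_j\|\le1$, $\|a_j\|\le1$ and*
$$\langle u_j-a_j,p_j-p_i\rangle\le1\quad(i\le j),\qquad\langle a_j,p_i-p_j\rangle\le1\quad(i>j).$$
*Then $\|p_n-p_0\|\le16n/\log(n+1)$.*

*Proof* Put $u_j=a_j=0$ outside $0\le j<n$, and extend $(p_j)$ by constants on both sides. Use the first hypothesis with $i=j-h$ and the second with $i=j+h+1$. Since $|\langle a_j,u_j\rangle|\le1$, we obtain
$$\Big\langle u_j,\sum_{k=1}^hu_{j-k}\Big\rangle\le\Big\langle a_j,\sum_{k=1}^h(u_{j-k}-u_{j+k})\Big\rangle+3,\qquad0\le j<n,\ h\ge1.$$
Let $S$ be the shift $(Su)_j=u_{j-1}$ on $\ell^2(\mathbb Z;\mathcal H)$. Summing over $j$ gives
$$\langle u,Wu\rangle\le\langle a,(W-W^*)u\rangle+3n\tag{6}$$
for $W=S+\dots+S^h$. By taking convex combinations, (6) holds for every $W=\sum_{k\ge1}g_kS^k$ with summable coefficients $1=g_1\ge g_2\ge\dots\ge0$.

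Fix $0<r<1$, write $\gamma_k=1+\frac12+\dots+\frac1k$, and put
$$\Lambda=-\log(I-rS)=\sum_{k\ge1}\frac{r^k}kS^k,\qquad\text{so that}\qquad\Lambda^2=\sum_{k\ge2}\frac{2\gamma_{k-1}}kr^kS^k.$$
For $k\ge2$ the numbers $2\gamma_{k-1}/k$ start at $1$ and are nonincreasing. So $W=S+\Lambda^2$ is allowed in (6).

Let $X=\frac12(\Lambda+\Lambda^*)$ and $Y=\frac12(\Lambda-\Lambda^*)$. These operators commute. Since $|\arg(1-z)|\le\pi/2$ for $|z|<1$, the spectral theorem gives $\|Y\|\le\pi/2$. Also,
$$\langle u,\Lambda^2u\rangle=\|Xu\|^2-\|Yu\|^2,\qquad\Lambda^2-\Lambda^{*2}=4YX.$$
As $\|u\|,\|a\|\le\sqrt n$, inequality (6) yields
$$\|Xu\|^2\le2\pi\sqrt n\,\|Xu\|+9n.$$
Hence $\|Xu\|\le8\sqrt n$ and $\|\Lambda u\|\le10\sqrt n$. By the Cauchy–Schwarz inequality, $\|\sum_{j=1}^{2n-1}(\Lambda u)_j\|\le15n$. Letting $r\to1$, we get
$$\Big\|\sum_{i=0}^{n-1}\gamma_{2n-1-i}\,u_i\Big\|\le15n.$$
Since $0\le\gamma_{2n-1-i}-\gamma_n\le1$, it follows that $\gamma_n\|p_n-p_0\|\le16n$. Finally, $\gamma_n\ge\log(n+1)$. □

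**Theorem 2** *Let $T:H\to H$ be asymptotically nonexpansive and summably regular. There is a constant $K$, depending only on $L$ and $m$, such that every noisy orbit of level $\sigma$ satisfies*
$$\|y_n-T^ny_0\|_2\le K\sigma\left[\frac n{\log(n+1)}+\log\Big(2+\frac{\|D(y_0)\|_2}\sigma\Big)\right],\qquad n\ge1.$$

*Proof* By (3) and Theorem 1(a),
$$D(y_{j+m})\le\tfrac12D(y_j)+L\sum_{i=j}^{j+m-1}\|\xi_i\|,$$
and $D(y_j)\le LD(y_0)+L\sum_{i<j}\|\xi_i\|$ for $j<m$. Therefore
$$\|D(y_j)\|_2\le2^{-\lfloor j/m\rfloor}L\|D(y_0)\|_2+2Lm\sigma.\tag{7}$$
Put $j_0=m\lceil\log_2(2+\|D(y_0)\|_2/\sigma)\rceil$ and $\kappa=6L^2m$. If $n\le j_0$, Theorem 1(a) suffices, so let $n>j_0$.

By (3) and (7), $\|a_j\|_2\le\kappa\sigma$ and $\|b_j\|_2\le\kappa\sigma$ for $j\ge j_0$. For $i\le j$, the vector $p_j+a_j-p_i$ is $\mathcal F_j$-measurable. Hence (4) gives
$$\|p_{j+1}-p_i\|_2^2\le\|p_j+a_j-p_i\|_2^2+\sigma^2.$$
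Expanding both sides, we find
$$\mathbb E\langle p_{j+1}-p_j-a_j,\,p_j-p_i\rangle\le\kappa^2\sigma^2,\qquad j_0\le i\le j.$$
By this inequality and (5), Lemma 5 applies to $p_j/(\kappa\sigma)$ and $a_j/(\kappa\sigma)$, $j\ge j_0$, in the Hilbert space of square integrable $H$-valued random variables. Since $t/\log(t+1)$ is increasing,
$$\|p_n-p_{j_0}\|_2\le\frac{16\kappa\sigma n}{\log(n+1)}.$$
Finally,
$$y_n-T^ny_0=(p_n-p_{j_0})+b_n+(p_{j_0}-p_0)+(Ry_0-T^ny_0),$$
and the last three terms have $\|\cdot\|_2$-norms at most $\kappa\sigma$, $j_0\sigma$ and $2L\sigma$. □

For the lower bounds we describe paths along which symmetric errors can drive an orbit. Fix $0<\varepsilon\le1$.

**Definition 3** Let $M$ be a closed convex subset of a separable Hilbert space $E$. A finite or infinite sequence $(p_j,a_j)_{j\ge0}$ in $M\times E$ is a *track with bound* $\beta\ge1$ if:

- each $a_j$ is an outer normal at $p_j$, that is, $\langle a_j,p_j-q\rangle\ge0$ for all $q\in M$;
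- $\|a_j\|\le\beta$ and $\|p_{j+1}-p_j\|\le\beta$;
- the vectors $v_j=p_{j+1}+a_{j+1}-p_j$ satisfy
$$\langle v_j-(1+\varepsilon)a_j,\,p_j-q\rangle\le\beta,\quad\forall q\in M.\tag{8}$$

**Remark 1** Suppose that $\operatorname{diam}M\le\Delta$. A finite track can be made to begin and end with the normal $0$ by adding $O(\varepsilon^{-1}\log(2+\Delta))$ terms, without changing its bound or its endpoints. Take the least $s\ge1$ with $(1+\varepsilon)^s\ge\Delta$, and put in front of the track the pairs
$$(p_0,0),\ (p_0,(1+\varepsilon)^{-s}a_0),\ \dots,\ (p_0,(1+\varepsilon)^{-1}a_0).$$
The left side of (8) is at most $\beta$ at the first new step and is zero at the others. After the last pair $(p,a)$, append $(p,0)$. There $v_j=0$, so (8) holds. The pair $(p,0)$ may then be repeated indefinitely.

**Lemma 6** *Let $(p_j,a_j)$ be an infinite track in $M$ with bound $\beta$ and $p_0=a_0=0$. Put $\tau=\varepsilon/(20\beta)$. There are $T\in\mathcal T_\varepsilon$ with $F(T)=\tau M$ and a unit vector $e$ such that, for every choice of signs, the sequence $y_0=0$, $y_{j+1}=Ty_j\pm e$ satisfies $\|y_j\|\ge\tau\|p_j\|$ for all $j$.*

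*Proof* Multiply $M$, $p_j$ and $a_j$ by $\tau$. All the bounds $\beta$ in Definition 3 may then be replaced by $\varepsilon/20$, and $\|v_j\|\le\varepsilon/10$.

Let $H_0=E\oplus\ell^2$ and $H=H_0\oplus\mathbb Re$. Choose $f_0=0,f_1,f_2,\dots$ in $\ell^2$ with all mutual distances equal to $\frac12$, and put $w_j=p_j+a_j+f_j$. On $H_0$ define
$$Q=I+\varepsilon(I-P_M).\tag{9}$$
This mapping is $(1+\varepsilon)$-Lipschitz, fixes $M$ pointwise, and satisfies $P_MQ=P_M$. Moreover,
$$P_Mw_j=p_j,\qquad Qw_j=p_j+(1+\varepsilon)(a_j+f_j),\qquad w_{j+1}=p_j+v_j+f_{j+1}.$$
Define $G$ on $H_0\cup\{Qw_j\pm e:j\ge0\}$ by
$$G=P_M\ \text{ on }H_0,\qquad G(Qw_j\pm e)=w_{j+1}.$$

We check that $G$ is nonexpansive. Let $x\in H_0$ and $q=P_Mx$. Using $\langle x-q,p_j-q\rangle\le0$ and (8), we get
$$\|w_{j+1}-q\|^2-\|Qw_j-x\|^2\le2\langle v_j-(1+\varepsilon)a_j,p_j-q\rangle+\|v_j\|^2+\tfrac14<1=\|e\|^2.$$
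For $i\ne j$, two applications of (8) give
$$\begin{aligned}\|w_{j+1}-w_{i+1}\|^2-\|Qw_j-Qw_i\|^2&\le2\langle v_j-v_i-(1+\varepsilon)(a_j-a_i),\,p_j-p_i\rangle\\&\qquad+\|v_j-v_i\|^2+\frac{1-(1+\varepsilon)^2}4\\&\le\frac\varepsilon5+\frac{\varepsilon^2}{25}-\frac\varepsilon2<0.\end{aligned}$$

By Lemma 1, $G$ extends to a nonexpansive mapping $H\to H_0$. Put $T=QG$. Then $T$ is $(1+\varepsilon)$-Lipschitz, takes its values in $H_0$, and equals $P_M$ on $H_0$. Hence $T^n=P_MG$ for every $n\ge2$. So $T\in\mathcal T_\varepsilon$ and $F(T)=M$.

By induction, $y_{j+1}=Qw_j\pm e$. Thus $T^2y_j=p_j$, and $\|y_j\|\ge\|p_j\|$ because $T^2$ is nonexpansive and fixes $0$. □

**Theorem 3** *For each $0<\varepsilon\le1$ there are $T\in\mathcal T_\varepsilon$ with $T0=0$, a unit vector $e$, and constants $c>0$ and $n_0$ such that, for every choice of signs, the sequence $y_0=0$, $y_{j+1}=Ty_j\pm e$ satisfies*
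$$\|y_n\|\ge\frac{cn}{\log n},\qquad n\ge n_0.$$
*In particular, independent fair signs attain the order in Theorem 2.*

*Proof* For $l\ge1$ we construct a track in $E_l=\mathbb C^{l+1}$, regarded as a real Hilbert space. Put
$$\nu=\frac\varepsilon{20l},\qquad\omega_k=\pi2^{-k},\qquad t_k=l^{-1/2}\ \ (0\le k<l),\qquad t_l=1,$$
and, for $j\in\mathbb Z$,
$$p_j=\big(\nu2^kt_k\exp(\mathrm i\omega_kj)\big)_{k=0}^l,\qquad a_j=\big(t_k\exp(\mathrm i\omega_kj)\big)_{k=0}^l.$$
Both sequences have period $2^{l+1}$. Let $M_l$ be the convex hull of the $p_j$. Since $\sum t_k^2=2$, we have $\|a_j\|=\sqrt2$ and $\|p_{j+1}-p_j\|\le\sqrt2\pi\nu\le1$. In particular, $\operatorname{diam}M_l\le2^l$.

Let $1\le|h|\le2^l$. Then
$$\langle a_j,p_j-p_{j+h}\rangle=\nu\sum_{k=0}^l2^kt_k^2(1-\cos\omega_kh)\ge\frac{\nu|h|}l,$$
as is seen by keeping only the term with $2^{k-1}<|h|\le2^k$. So $a_j$ is an outer normal. Furthermore,
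$$\langle p_{j+1}-p_j,p_j-p_{j+h}\rangle\le2\pi^2\nu^2|h|\le\varepsilon\langle a_j,p_j-p_{j+h}\rangle$$
and
$$\langle a_{j+1}-a_j,p_j-p_{j+h}\rangle\le\sum_{k=0}^l(t_k\omega_k)(2\nu2^kt_k)=4\pi\nu\le1.$$
Adding these inequalities and taking convex combinations gives (8). Thus $(p_j,a_j)_{0\le j\le2^l}$ is a track with bound $2$. Its last coordinate shows that its endpoints are at distance at least $\varepsilon2^l/(10l)$.

Translate each $M_l$ so that its track starts at $0$, and apply Remark 1. In the closed convex set
$$M=\Big\{(q_l)\in\bigoplus_lE_l:q_l\in M_l\text{ for all }l\Big\},$$
run these tracks one after another, moving one component at a time. This gives an infinite track with bound $2$ and $p_0=a_0=0$.

For large $l$, the first $l$ pieces are complete by time $2^{l+2}$. So $\|p_n\|\ge\varepsilon2^l/(10l)$ when $2^{l+2}\le n<2^{l+3}$. Lemma 6 completes the proof. □

The summable rate in Theorem 2 cannot be replaced by asymptotic regularity.

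**Theorem 4** *For each $0<\varepsilon\le1$ there is a $(1+\varepsilon)$-Lipschitz self-mapping $T$ of a separable Hilbert space with the following properties. The powers $T^n$, $n\ge2$, are nonexpansive, and $T^nx\to0$ for every $x$. For some point $y_0$ and some unit vector $e$, every sequence $y_{j+1}=Ty_j\pm e$ satisfies $\|y_n\|\ge\varepsilon n/8$ for all $n$.*

*Proof* Fix an integer $j_0\ge4/\varepsilon$. Let $H_0$ have the orthonormal basis $(f_j)_{j\ge j_0}$, and let $H=H_0\oplus\mathbb Re$. Define a set $M$ and a linear contraction $U$ by
$$M=\{x\in H_0:\langle x,f_j\rangle\le\varepsilon j/8\text{ for all }j\},\qquad Uf_j=\frac j{j+1}f_{j+1}.$$
Then $UM\subset M$ and $U^n\to0$ strongly. For $x\in H_0$ write $x=p+a$ with $p=P_Mx$, and put $G(x+se)=p+\hat a$, where $\hat a$ is the projection of $a$ onto the ball of radius $|s|$ about $0$.

Consider a second point $p'+a'+s'e$. Since $a$ and $a'$ are outer normals,
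$$\langle\hat a-\hat a',p-p'\rangle\le\langle a-a',p-p'\rangle.$$
Since $\|\hat a\|=\min\{\|a\|,|s|\}$, the law of cosines gives $\|\hat a-\hat a'\|^2\le\|a-a'\|^2+|s-s'|^2$. Hence $G$ is nonexpansive.

Let $T=QUG$, with $Q$ as in (9). On $H_0$ we have $T=UP_M$. So $T^n=U^{n-1}P_MUG$ for $n\ge2$, which proves the assertions about the powers.

Suppose that $y=(\varepsilon j/8+g)f_j\pm e$ with $g\ge1$. Then $Gy=(\varepsilon j/8+1)f_j$, and the coefficient of $f_{j+1}$ in $UGy$ exceeds $\varepsilon(j+1)/8$ by at least $1-\varepsilon/2$. Therefore
$$Ty=\big(\varepsilon(j+1)/8+g'\big)f_{j+1},\qquad g'\ge(1+\varepsilon)(1-\varepsilon/2)\ge1.$$
Starting from $y_0=(\varepsilon j_0/8+1)f_{j_0}+e$, the result follows by induction. □

The mapping of Theorem 3 uses about $\log n$ dimensions of $F(T)$ at time $n$. We now bound the dimension.

**Theorem 5** *Let $d\ge2$.*

(a) *Let $T:H\to H$ be asymptotically nonexpansive and summably regular, with $\dim F(T)\le d$. Let $(y_j)$ be a noisy orbit that starts at a given point $y_0\in F(T)$, with $\|\xi_j\|\le\sigma$ almost surely. Then*
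$$\|y_n-y_0\|_2\le K\sigma\,n^{1-\frac1{6d+3}},$$
*where $K$ depends only on $d$, $L$ and $m$.*

(b) *If $d=2$, the same hypotheses give $\|y_n-y_0\|_2\le K\sigma\,n^{2/3}$.*

(c) *For $0<\varepsilon\le1$ there is $c=c(d,\varepsilon)>0$ with the following property. For each large $n$ there are $T\in\mathcal T_\varepsilon$, on an infinite-dimensional space, and a unit vector $e$ such that $T0=0$, $\dim F(T)\le d$, and every sequence $y_0=0$, $y_{j+1}=Ty_j\pm e$ satisfies*
$$\|y_n\|\ge c\,n^{1-\frac1{d+1}}.$$

*Proof* Under the hypotheses of (a), the argument for (7) gives $D(y_j)\le2Lm\sigma$ almost surely. Translate and rescale so that $y_0=0$ and $6L^2m\sigma=1$. Then $\|y_n-p_n\|\le1$, so it suffices to estimate $p_n$.

Identify the span of $F(T)$ with a subspace of $\mathbb R^d$, and replace $a_j$, $b_j$, $\xi_j$ by their orthogonal projections onto it. These vectors and $p_{j+1}-p_j$ have norm at most $1$. By (2) and (5),
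$$p_{j+1}-p_j=a_j-b_{j+1}+\xi_j,\qquad\langle a_j,q-p_j\rangle\le1,\qquad\langle b_j,q-p_j\rangle\le1\quad(q\in F(T)).\tag{10}$$

**(a)** Continuing the orbit with zero errors leaves $p_j$ constant. So we may assume that $n=J^{6d+3}$ for an integer $J\ge2$. Put $\delta=1/J$. By Azuma's inequality [20], applied to each coordinate, outside an event of probability at most $2dn^2\exp(-J/(2d))$ we have
$$\Big\|\sum_{s\le j<t}\xi_j\Big\|\le\delta(t-s)\quad\text{whenever }0\le s<t\le n,\ t-s\ge J^3.\tag{11}$$
Since always $\|p_n\|\le n$, it is enough to deduce from (11) that $\|p_n\|<40\cdot8^d\,\delta n$.

For an integer interval $I=[s,t]$, call $p_t-p_s$ its *chord* and $\|p_t-p_s\|/(t-s)$ its *speed*. With $B$ the unit ball of $\mathbb R^d$, put
$$Z(I)=\operatorname{conv}\{a_j,b_j:j\in I\},\qquad V(I)=\operatorname{vol}(Z(I)+\delta B).$$

*Claim.* Let $I$ have length $J^3\ell$, where $\ell$ is a positive integer, and speed at least $v\ge40\cdot2^d\delta$. Then $I$ has a subinterval $I'$ of length $\ell$ and speed at least $v/2$ for which one of the following holds:

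(A) $V(I')\le\frac\delta4V(I)$;

(B) $Z(I')$ has width at most $4(d+1)\delta$ in the direction of the chord of some subinterval of $I$ of length at least $\ell$ and speed at least $v/2$.

To prove the claim, write $I=[s,t]$, let $u$ be the unit direction of its chord, and put
$$\varphi(j)=\langle u,p_j-p_s\rangle-\tfrac v2(j-s),\qquad N=2^{d+2}J,\qquad h=5J\ell.$$
Then $\varphi(s)=0$ and $\varphi(t)\ge vJ^3\ell/2\ge Nh$. For $0\le i<N$, let $t_i$ be the last point of $I\cap(s+\ell\mathbb Z)$ with $\varphi(t_i)\le ih$, and put $I_i=[t_i,t_i+\ell]\subset I$. We have
$$ih-\ell<\varphi(t_i)\le ih<\varphi(t_i+\ell).$$
So each $I_i$ has speed at least $v/2$. For $i<k$, the interval $[t_i,t_k]$ also has speed at least $v/2$, and its chord has norm at least $h-\ell\ge4J\ell$. Let $w_{ik}$ be the unit direction of this chord. By (10), $\langle z,p_{t_k}-p_{t_i}\rangle\le1+\ell\le2\ell$ for $z\in Z(I_i)$, and the same holds with $i$ and $k$ exchanged. Thus
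$$\langle\cdot,w_{ik}\rangle\le\delta/2\ \text{ on }Z(I_i),\qquad\langle\cdot,w_{ik}\rangle\ge-\delta/2\ \text{ on }Z(I_k).$$

Suppose that no $I_i$ satisfies (B). Let $z_i$ be the centroid of $Z(I_i)$, and put
$$Z_i'=\tfrac12\big(z_i+Z(I_i)+\delta B\big)\subset Z(I)+\delta B.$$
By Lemma 2(a), $\langle\cdot,w_{ik}\rangle<-\delta$ on $Z_i'$, whereas $\langle\cdot,w_{ik}\rangle\ge-\delta$ on $Z_k'$. So these sets are disjoint, and $\sum_i2^{-d}V(I_i)\le V(I)$. Hence some $I_i$ satisfies (A). The claim is proved.

Now suppose that $[0,n]$ has speed at least $40\cdot8^d\delta$. Apply the claim $2d$ times in succession. All the resulting intervals, including those in (B), have length at least $J^3$ and speed at least $40\cdot2^d\delta$. Along the nested sequence $V$ does not increase, and
$$\delta^d\operatorname{vol}B\le V\le2^d\operatorname{vol}B.$$
Therefore (A) occurs at most $d-1$ times, and (B) supplies at least $d+1$ unit vectors.

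Let $w$ be one of them, found together with $I'$. By (10) and (11), for every $[s,t]\subset I'$ of length at least $J^3$,
$$|\langle w,p_t-p_s\rangle|\le(4d+5)\delta(t-s).$$
Every vector $w'$ found later therefore satisfies
$$|\langle w,w'\rangle|\le\frac{4d+5}{40\cdot2^d}<\frac1d.$$
The Gram matrix of $d+1$ of these vectors is strictly diagonally dominant, hence invertible. This is impossible in $\mathbb R^d$, and (a) follows.

**(b)** Let $t$ be large. Apply Lemma 2(b) to $F(T)\cap tB$. We obtain a polygon $\Pi$ with at most $N=\lceil K\sqrt t\rceil$ vertices. By (10),
$$\langle a_j,q-p_j\rangle\le3,\qquad\langle b_j,q-p_j\rangle\le3,\qquad\forall q\in\Pi.\tag{12}$$
Put $\ell=t/(8N)$, which is of order $\sqrt t$.

Let $p\in\Pi$ be at distance at least $\ell$ from every vertex. We find $r\in[\ell/20000,\ell/10]$ and a smooth function $\Psi\ge0$ on the disc $B(p,3r)$, with $\|\nabla\Psi\|\le7r$ and $\|\nabla^2\Psi\|\le2$, such that
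$$\begin{gathered}\Psi(p)\le r^2/100,\qquad\Psi(x)\ge r^2/4\quad(x\in\Pi,\ r\le\|x-p\|\le2r),\\x\pm\tfrac12\nabla\Psi(x)\in\Pi\quad(x\in\Pi,\ \|x-p\|\le r).\end{gathered}\tag{13}$$
One of the following three cases applies.

*No side is within $\ell/10^4$ of $p$.* Take $r=\ell/20000$ and $\Psi(x)=\|x-p\|^2$.

*One side is within $\ell/10^4$ of $p$, and no other is within $\ell/100$.* Take $r=\ell/1000$ and $\Psi(x)=\|x-o\|^2$, where $o$ is the point of that side nearest to $p$. Inside $B(p,\ell/100)$ the polygon agrees with a half-plane whose boundary contains $o$, and (13) follows.

*Two sides are within $\ell/100$ of $p$.* Take $r=\ell/10$. The two sides contain full chords of $B(p,\ell)$, which cut off disjoint caps. The two remaining arcs have total angle at most $4\arcsin(1/100)$. By convexity, $\Pi$ agrees inside $B(p,\ell/2)$ with the strip or wedge between the two lines. For a strip with unit direction $u$, take $\Psi(x)=\langle x-p,u\rangle^2$. For a wedge with apex $o$, take $\Psi(x)=(\|x-o\|-\|p-o\|)^2$. Here $\|p-o\|\ge\ell$, and the opening angle is at most $\ell/(40\|p-o\|)$. In both situations,
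$$\|x-p\|^2\le\Psi(x)+r^2/10\quad\text{on }\Pi\cap B(p,2r),$$
and $\nabla\Psi$ is parallel to the strip or to the rays of the wedge. This gives (13).

Put $x_j=p_j+b_j$, so that $x_{j+1}=p_j+a_j+\xi_j$. While $p_j\in\Pi\cap B(p,r)$, Taylor's formula at $p_j$, together with (12) and (13), gives
$$\mathbb E[\Psi(x_{j+1})-\Psi(x_j)\mid\mathcal F_j]\le\langle\nabla\Psi(p_j),a_j-b_j\rangle+K\le K.$$
Suppose that $(p_j)$ is at $p$ at a stopping time, and that $\|p\|\le t-\ell$. Let $\pi_0$ be the conditional probability that it reaches distance $r$ from $p$ within $c\ell^2$ further steps. Since $|\Psi(x_j)-\Psi(p_j)|\le7r$, optional stopping yields
$$\pi_0\,r^2/4\le r^2/100+14r+Kc\ell^2.$$
So $\pi_0\le\frac12$ if $c$ is a small absolute constant and $t$ is large.

At least $N$ of the $2N$ annuli $\{4\ell(k-1)<\|x\|<4\ell k\}$, $1\le k\le2N$, contain no vertex. Let $r_1<\dots<r_N$ be the middle radii of $N$ such annuli, and put $r_{N+1}=t$. Let $s_i$ be the first time at which $\|p_j\|\ge r_i$. For $i\le N$, on the event $\{s_i<\infty\}$, the preceding estimate applies to $p=p_{s_i}$ and gives
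$$\mathbb P(s_{i+1}-s_i\ge c\ell^2\mid\mathcal F_{s_i})\ge\tfrac12.$$
Since $\frac12(1+\exp(-1))<\exp(-\frac13)$, successive conditioning gives
$$\mathbb E\exp\big(-s_{N+1}/(c\ell^2)\big)\le\exp(-N/3).$$
Consequently,
$$\mathbb P(\|p_n\|\ge t)\le\exp(Kn/t-c\sqrt t).$$
For $t$ beyond a constant multiple of $n^{2/3}$, this is at most $\exp(-c\sqrt t/2)$. Integration proves (b).

**(c)** Fix an integer $J\ge2$. For $0\le t\le J^{d-1}$ and $1\le l\le d-1$, define
$$h_l=J^{d-1-l},\qquad x_1=t,\qquad x_{l+1}=\operatorname{dist}(x_l,2h_l\mathbb Z),\qquad g_l(x)=\int_0^x\lfloor s/h_l\rfloor\,ds.$$
Thus $0\le x_l\le Jh_l$ and $0\le x_d\le1$. Put
$$p(t)=\Big(Jx_1,\dots,Jx_{d-1},\sum_lg_l(x_l)\Big),\qquad a(t)=\Big(\frac{g_1'(x_1)}J,\dots,\frac{g_{d-1}'(x_{d-1})}J,-1\Big),$$
the latter for noninteger $t$. The curve $p$ is $2dJ$-Lipschitz. Let $M\subset\mathbb R^d$ be its convex hull. The function $a$ has norm at most $\sqrt d$, is constant between consecutive integers, and has jumps of norm at most $\sqrt d/J$.

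For a second parameter $t'$, with coordinates $x_l'$, we have
$$\langle a(t),p(t)-p(t')\rangle=\sum_l\Delta_l,\qquad\Delta_l=g_l(x_l')-g_l(x_l)-g_l'(x_l)(x_l'-x_l)\ge0.$$
So $a(t)$ is an outer normal at $p(t)$. Moreover, $\Delta_l$ is at least the distance from $x_l'$ to the interval $[kh_l,(k+1)h_l]$ that contains $x_l$. The map $x\mapsto\operatorname{dist}(x,2h_l\mathbb Z)$ is nonexpansive, and it is isometric on that interval. Hence
$$|x_l-x_l'|\le2\Delta_l+|x_{l+1}-x_{l+1}'|.$$
Summing gives $|t-t'|\le2\sum_l\Delta_l+1$. By convexity,
$$\|p(t)-q\|\le2dJ\big(2\langle a(t),p(t)-q\rangle+1\big),\quad\forall q\in M.\tag{14}$$

At an integer $t$, normality and (14) hold for the one-sided limits of $a$, and so for their convex combinations. Fill each jump of $a$ by a segment. The resulting continuous curve $(p,a)$ has length $O(J^d)$. Divide it into $O(J^{d+1})$ steps, each satisfying
$$\|p_{j+1}-p_j\|+\|a_{j+1}-a_j\|\le\frac\varepsilon{4dJ}.$$
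The implied constants depend only on $d$ and $\varepsilon$. By (14),
$$\langle v_j-a_j,p_j-q\rangle\le\varepsilon\langle a_j,p_j-q\rangle+\varepsilon/2.$$
We have obtained a track with bound $d$ whose endpoints are at least $J^d$ apart. After a translation and Remark 1, it starts with $(0,0)$ and is constant from time $KJ^{d+1}$ on. Take the largest $J$ with $KJ^{d+1}\le n$ and apply Lemma 6. □

**Remark 2** Parts (b) and (c) show that the order $n^{2/3}$ is exact for $d=2$. For $d\ge3$, Theorem 5 shows that the optimal exponent falls short of $1$ by a quantity of order $1/d$. We have not determined its exact value.

## Applications

We return to a mapping $T:C\to C$ and to scheme (1), now with an error in each evaluation of $T$:
$$\begin{cases}y_{n,0}=z_n=T_{\lambda_n}(x_n-\lambda_nAx_n),\\y_{n,j+1}=P_C(Ty_{n,j}+\xi_{n,j}),\quad0\le j<n,\\x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_{n,n}.\end{cases}\tag{15}$$
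The point $x_1\in C$ is given. Each $\xi_{n,j}$ has conditional mean zero given the preceding errors, and $\|\xi_{n,j}\|_2\le\sigma_n$.

**Theorem 6** *Let $F$ satisfy (A1)–(A4), let $A$ be $\alpha$-inverse strongly monotone, and let $f$ be a $\rho$-contraction. Let $T:C\to C$ be asymptotically nonexpansive and summably regular, with $\Omega=F(T)\cap EP(F,A)\ne\emptyset$. Suppose that*

(i) *$\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(ii) *$0<\inf\lambda_n\le\sup\lambda_n<2\alpha$;*

(iii) *$(k_n-1)/\alpha_n\to0$;*

(iv) *$\displaystyle\sum_n\frac{n\,\sigma_n}{\log(n+1)}<\infty$.*

*Then the sequence $(x_n)$ of (15) converges in norm to the point $z=P_\Omega f(z)$, almost surely and in mean square.*

*Proof* We first treat the exact sequences $\bar x_n,\bar z_n$ given by (1), by the usual viscosity argument. Put $c=(1-\rho)/2$. For large $n$,
$$\alpha_n\rho+(1-\alpha_n)k_n\le1-c\alpha_n.\tag{16}$$
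So $\|\bar x_{n+1}-z\|\le(1-c\alpha_n)\|\bar x_n-z\|+\alpha_n\|f(z)-z\|$, and the exact sequences are bounded. By (3), $D(T^n\bar z_n)\to0$, and hence $D(\bar x_n)\to0$.

Lemma 4, convexity of $\|\cdot\|^2$ and (iii) give, for large $n$,
$$\|\bar x_{n+1}-z\|^2\le\big(1-(1-\rho^2)\alpha_n\big)\|\bar x_n-z\|^2+\alpha_n\beta_n,$$
where
$$\beta_n=2\langle f(z)-z,\bar x_{n+1}-z\rangle-\frac\mu{2\alpha_n}\|\bar x_n-\bar z_n\|^2+o(1).$$
Consider any subsequence on which $\beta_n\ge0$. Along it, $\bar x_n-\bar z_n\to0$. It follows that $\|T^n\bar z_n-\bar z_n\|\le(1+L)D(\bar z_n)\to0$, and so $\bar x_{n+1}-\bar x_n\to0$. The weak cluster points of this subsequence lie in $F(T)$ because $D(\bar x_n)\to0$, and in $EP(F,A)$ by Lemma 4. The characterization of $P_\Omega$ now gives $\limsup\beta_n\le0$. By Lemma 3, $\bar x_n\to z$.

Next, $TP_C:H\to H$ is summably regular with the same constants as $T$, since $(TP_C)^n=T^nP_C$. The points in (15) before projection form a noisy orbit of $TP_C$, and the final projection does not increase the distance to $T^nz_n$. So Theorem 2 bounds $e_n=y_{n,n}-T^nz_n$.

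We may assume that $\sigma_n\ge n^{-3}$, as this does not affect (iv). Put $\eta_n=n\sigma_n/\log(n+1)$ and $u_n=\|x_n-\bar x_n\|$. Since $D(z_n)\le\|x_n-z\|\le u_n+K$, Theorem 2 gives
$$\|e_n\|_2\le K\eta_n(1+\|u_n\|_2).$$
By (16), for large $n$,
$$u_{n+1}\le(1-c\alpha_n)u_n+\|e_n\|.\tag{17}$$
Therefore $1+\|u_{n+1}\|_2\le(1+K\eta_n)(1+\|u_n\|_2)$. By (iv), $\|u_n\|_2$ is bounded and $\sum\|e_n\|_2<\infty$. In particular, $\sum\|e_n\|<\infty$ almost surely. Apply Lemma 3 to (17), first pointwise and then after taking $\|\cdot\|_2$. □

The weight in (iv) is optimal.

**Theorem 7** *Let $w_n\ge0$ satisfy $\liminf w_n\log(n+1)/n=0$, let $0<\varepsilon\le1$, and let $(\alpha_n)$ satisfy (i). There are $T\in\mathcal T_\varepsilon$ with $T0=0$ and independent symmetric errors with $\|\xi_{n,j}\|=\sigma_n$ such that*
$$\sum_nw_n\sigma_n<\infty,\qquad\sum_nn\sigma_n^2<\infty,$$
*but scheme (15), with $C=H$, $F=0$, $A=0$, $f=0$ and $x_1=0$, is unbounded for every realization of the errors.*

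*Proof* Let $T_0$, $e$, $c$ and $n_0$ be given by Theorem 3. Choose integers $\max\{n_0,2\}\le n_1<n_2<\cdots$, and put $s_l=l\log n_l/n_l$. The $n_l$ can be chosen so that both $\sum_lw_{n_l}s_l$ and $\sum_ln_ls_l^2$ converge.

Let $H$ be the Hilbert sum of countably many copies of the domain of $T_0$. On the $l$-th copy, let $T$ act by $x\mapsto s_lT_0(x/s_l)$. Then $T\in\mathcal T_\varepsilon$. At step $n_l$, use the errors $\pm s_le$ in the $l$-th copy, with independent fair signs. At all other steps use zero errors.

The $l$-th component of $x_{n_l}$ is zero. Theorem 3 therefore gives
$$\|x_{n_l+1}\|\ge(1-\alpha_{n_l})\frac{c\,s_ln_l}{\log n_l}=(1-\alpha_{n_l})\,cl\to\infty.\qquad\square$$

**Remark 3** If the mapping in Theorem 6 is nonexpansive, the argument for Theorem 1(b) gives
$$\|u_{n+1}\|_2^2\le\big(1-(1-\rho^2)\alpha_n\big)\|u_n\|_2^2+n\sigma_n^2.$$
Finite total variance, $\sum n\sigma_n^2<\infty$, then suffices for convergence in mean square. Theorem 7 shows that this fails once $k_1$ is allowed to exceed $1$, however slightly, even when all the other constants $k_n$ equal $1$.
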